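# Sharp Long-Horizon Locality Thresholds for Linear-Quadratic Contract Design on Large Risk Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asset owner who delegates the protection of a network must decide how strongly to reward the manager at each node. Chen, Zhu and Başar solved this problem in a linear-quadratic model, and observed on small examples that the allocation can be inferred from out-degrees. We determine how far such distributed design can be taken. We consider $N$ identical nodes with internal risk growth rate $a$, a nonnegative coupling matrix of norm $\lambda$, and a discount rate $r<a+\lambda$. The horizon $T$ tends to infinity, and $N$ grows faster than every power of $T$. Each node's incentive is computed from its $k$-hop neighborhood and these global parameters. For symmetric couplings, the best worst-case share of the optimal surplus jumps from $0$ to $1$ at

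$$k_*=\frac2\pi\sqrt{L(2\lambda T-L)},\qquad L=\min\Big\{\lambda T,\ (a+\lambda-r)T,\ \tfrac12\ln N\Big\}.$$

An explicit polynomial rule attains this threshold. The matching lower bound covers nonlinear and randomized rules, even if a fully informed principal rescales their output. For directed couplings the threshold is $\lambda T$.

**Keywords:** Systemic Risk · Dynamic Contracts · Distributed Design · Lower Bounds · Weighted Polynomial Approximation

## 1 Introduction

The value of protecting a node in an enterprise network depends on where its risk can spread. A contract with a security manager should reflect this dependence, but a complete model of a large network may be unavailable. It is therefore important to know how much of the network must be inspected to write the clause for a single node.

Chen, Zhu and Başar [1] model the delegation as a continuous-time principal-agent problem with hidden effort. In their linear-quadratic (LQ) case, the optimal contract is explicit and achieves the full-information cost. From their numerical examples they observe that the effort at a node is governed mainly by its outgoing influence. They call this *self-accountability*, and propose implementing the policy at scale from out-degrees. The loss from doing so is not quantified.

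An out-degree is one-hop information. We allow each clause to be an arbitrary function of the $k$-hop neighborhood of its node, and ask what share of the optimal surplus can be guaranteed over all networks of a given size and norm. We work in the LQ model with identical nodes. The thresholds below concern risk that grows faster than it is discounted, in the limit $T\to\infty$ with $\ln N/\ln T\to\infty$.

Our contributions are the following.

1. For symmetric networks, we construct a rule of radius $(1+o(1))k_*$ that obtains a share $1-o(1)$ of the surplus (Theorem 1).
2. We prove that every rule of radius at most $(1-\varepsilon)k_*$ obtains a vanishing share on some weighted forest (Theorem 2). Its degrees can be bounded in terms of $\varepsilon$ alone, and by three when $\ln N=o(T)$.
3. For directed networks, we show that the threshold is $\lambda T$. The hard instances are unions of paths with equal link weights (Theorem 3).
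4. At every horizon, an out-degree rule obtains a share of at least $1-(\lambda T)^4/4$. This accounts for the four-node examples of [1], while items 2 and 3 show that no fixed radius works for long horizons.

### 1.1 Related Work

The contracts of [1] belong to the continuous-time framework of Holmström and Milgrom [2] and Sannikov [3]. Langbort and Delvenne [4], and Farokhi, Langbort and Johansson [5], use competitive ratios to study controllers designed from limited model information. Our criterion is of the same kind.

For networked LQ regulators, truncating the optimal feedback gain to $k$ hops has an exponentially small cost under suitable stability and graph assumptions [6, 7]. These are upper bounds, and the gain being truncated is computed from the whole model. For discounted dynamic programming, Shihab [8] determines the number of communication rounds up to constant factors. We consider a growing system and obtain the leading constant.

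The optimal sensitivity is a time-integrated version of total communicability, $e^{TW}\mathbf 1$ [9]. Polynomial methods for this vector are usually analyzed by approximating the exponential uniformly on the spectrum [10, 11], and Aggarwal and Alman [12] determined the optimal degree for that task. When $\ln T\ll\ln N\ll T$, uniform approximation certifies a small relative error at radius $(1+o(1))\sqrt{\lambda T\ln N}$. We improve this radius by a factor $\pi/2$ and prove that no local rule, polynomial or not, improves it further. Section 6 gives the comparison.

Several of our tools are classical. Logarithmic potentials with external fields, and their discretization, are treated in [13]. The representation of equilibrium measures as mixtures is due to Buyarov and Rakhmanov [14]. Our constant $2/\pi$ is the one in the Mhaskar–Rakhmanov–Saff number of the weight $e^{-|y|}$. Chains with linearly increasing weights, which are a special case of our hard path, appear in work on operator growth [15]. Indistinguishability of neighborhoods is standard in distributed computing [16].

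### 1.2 Organization of the Paper

Section 2 defines local contract design, and Section 3 collects estimates on the optimal sensitivity. Section 4 proves the threshold for symmetric networks. Section 5 treats directed networks as a benchmark. Section 6 discusses examples, and Section 7 lists open questions.

## 2 Problem Formulation

### 2.1 Risk Dynamics and Contracts

Following [1], the risk profile $Y_t\in\mathbb R^N$ satisfies

$$dY_t=(AY_t-E_t)\,dt+\Sigma_t(Y_t)\,dB_t,\qquad Y_0=y_0.$$

The hidden effort $E_t\in\mathbb R_+^N$ is adapted and square integrable. The volatility is Lipschitz and of linear growth, uniformly in $t$.

We take $A=aI+W$ with $a\ge0$. A *network* is a nonnegative $N\times N$ matrix $W$ with zero diagonal and spectral norm $\lambda>0$, where $N\ge 2$. The entry $W_{ij}$ is the influence of node $j$ on node $i$. Networks need not be connected.

With discount rate $r\ge0$ and terminal payment $c_T$, the costs of the agent and the principal are

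$$J_A=\mathbb E\Big[\int_0^Te^{-rt}\tfrac12|E_t|^2dt-e^{-rT}c_T\Big],\qquad J_P=\mathbb E\Big[\int_0^Te^{-rt}\mathbf 1^{\mathsf T}Y_t\,dt+e^{-rT}(\mathbf 1^{\mathsf T}Y_T+c_T)\Big].$$

Participation requires $J_A\le\underline J_A$. As in the LQ solution of [1], there is no intermediate payment and no sign constraint is imposed on $c_T$. A common loss weight $\rho$ and a common effort cost coefficient $R$ would multiply all surpluses by $\rho^2/R$, so we have set both to one.

For scalar or vector functions of time, write $\|f\|^2=\int_0^Te^{-rt}|f_t|^2dt$. Define $K$ and the *surplus* $G$ by

$$\dot K_t+(A-rI)^{\mathsf T}K_t+\mathbf 1=0,\quad K_T=\mathbf 1,\qquad G(\zeta)=\tfrac12\|K\|^2-\tfrac12\|\zeta-K\|^2 .$$

A deterministic sensitivity $\zeta\in L^2([0,T];\mathbb R^N_+)$ defines the contract

$$dc_t=\big(rc_t-\tfrac12|\zeta_t|^2\big)dt-\zeta_t^{\mathsf T}(dY_t-AY_t\,dt),\qquad c_0=-\underline J_A.\tag{1}$$

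This contract is a sum of one clause per node, and the optimal contract of [1] is the case $\zeta=K$. We restate that result in the form we need.

**Lemma 1.** *For every contract and every effort, $J_P+J_A=K_0^{\mathsf T}y_0-\mathbb E\,G(E)$. Under (1), the best response is $E=\zeta$, and it gives $J_A=\underline J_A$.*

*Proof.* Itô's formula for $e^{-rt}K_t^{\mathsf T}Y_t$ shows that the expected discounted risk loss is $K_0^{\mathsf T}y_0-\mathbb E\int_0^Te^{-rt}K_t^{\mathsf T}E_t\,dt$. Adding the cost of effort gives the first claim. Substituting (1) into $J_A$ gives $J_A=\underline J_A+\frac12\mathbb E\|E-\zeta\|^2$. ∎

Thus, compared with paying the reservation value for no effort, contract (1) saves the principal exactly $G(\zeta)$. Any acceptable contract that induces $E$ saves at most $\mathbb E\,G(E)$.

### 2.2 Local Contract Design

The *$k$-view* of node $i$ is the labelled, weighted subnetwork induced by the nodes within distance $k$ of $i$. Distances ignore the directions of links.

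**Definition 1 (Local Rule).** A $k$-local rule assigns to each node $i$ a function $\zeta^i\in L^2([0,T];\mathbb R_+)$. This function may depend on $i$, its $k$-view, the parameters $(N,\lambda,a,r,T)$, and a random seed shared by all nodes.

The restriction concerns the information used to write the contract at time zero. Degree-based rules are $1$-local. If $P_t$ is a polynomial of degree at most $k$, the positive part of $P_t(W^{\mathsf T})\mathbf 1$ is $k$-local. It can be computed in $k$ rounds, with one number sent along each link per round.

**Definition 2 (Efficiency).** The *efficiency* and the *calibrated efficiency* of $\zeta$ are

$$\mathrm{Eff}(\zeta)=\frac{G(\zeta)}{G(K)}=1-\frac{\|\zeta-K\|^2}{\|K\|^2},\qquad \overline{\mathrm{Eff}}(\zeta)=\frac1{\|K\|^2}\int_0^Te^{-rt}\frac{(K_t^{\mathsf T}\zeta_t)^2}{|\zeta_t|^2}\,dt,$$

with $0/0=0$. For a randomized rule, both are averaged over the seed.

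Calibrated efficiency is what results if a principal who knows the whole network multiplies $\zeta_t$ by the best scalar at each time. Hence $\mathrm{Eff}\le\overline{\mathrm{Eff}}\le1$. By Lemma 1, it also bounds the share saved by any acceptable contract whose induced effort is always proportional to $\zeta_t$. Our guarantees are for $\mathrm{Eff}$, and our impossibility results are for $\overline{\mathrm{Eff}}$.

Unless stated otherwise, we make the following assumption.

**Assumption 1.** $a+\lambda>r$ and $T\ge2$.

The letter $C$ denotes positive constants that depend only on $(a,r,\lambda)$. We use the notation

$$\tau=\lambda T,\qquad \gamma=a-r,\qquad L=\min\{\tau,\ \tau+\gamma T,\ \tfrac12\ln N\},\qquad b=\tau-L,\qquad k_*=\tfrac2\pi\sqrt{\tau^2-b^2}.$$

It follows that $b\ge0$, $\gamma T+b\ge0$, and

$$\tfrac2\pi L\le\tfrac2\pi\sqrt{\tau L}\le k_*\le\tfrac2\pi\tau.\tag{2}$$

For $0<\varepsilon\le1$ we write $\Delta=\varepsilon^{3/2}L$.

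### 2.3 Overview of the Methodology

Nonnegativity of $W$ forces the optimal surplus to be large. As a result, it suffices to approximate $e^y$ on $[-\tau,\tau]$ with an error that is small compared with $e^{\max\{|y|,b\}}$. This is less demanding than uniform approximation.

Both bounds then come from one profile,

$$s(x)=\sqrt{b^2+\pi^2x^2/4},\qquad s(k_*)=\tau.$$

For the guarantee, we interpolate at the quantiles of a mixture of arcsine laws on the intervals $[-s(x),s(x)]$. For the lower bound, we use $s(j)/(2T)$ as the weight of the $j$th link of a path, and attach many nodes to its weak end. Almost all useful effort then lies at the strong end, where a local rule cannot see whether those nodes are attached.

## 3 Analysis of the Optimal Sensitivity

### 3.1 Spectral Representation

Let $\mu_t$ be the unit mass at $1-t/T$ plus $T$ times Lebesgue measure on $[0,1-t/T]$. Solving the equation for $K$ gives

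$$K_t=F_t(TW^{\mathsf T})\mathbf 1,\qquad F_t(y)=\int e^{u(\gamma T+y)}\mu_t(du).\tag{3}$$

The function $F_t$ is positive and increasing. For $y\le\tau$,

$$C^{-1}e^{\gamma T+y}\le\|F(y)\|\le CT^{3/2}e^{\gamma T+\max\{y,b\}},\qquad \|F(0)\|\ge C^{-1}.\tag{4}$$

The upper bound holds because $\mu_t$ has mass at most $1+T$ and $\gamma T+b\ge0$. For the lower bounds, restrict to $t\le1$. There the atom contributes at least $e^{\gamma T+y-(\gamma+\lambda)}$, and $F_t(0)\ge\int_0^1e^{\gamma u}du$.

For symmetric $W$, let $\sigma$ be the spectral measure of $TW$ at $\mathbf 1$, so that $\int f\,d\sigma=\mathbf 1^{\mathsf T}f(TW)\mathbf 1$. It has mass $N$ and is supported in $[-\tau,\tau]$. Put $Q(y)=\max\{|y|,b\}$.

**Lemma 2.** *For every symmetric network, $\|K\|^2\ge C^{-1}e^{2\gamma T}\int e^{2Q}d\sigma$.*

*Proof.* By (4), $\|K\|^2=\int\|F(y)\|^2d\sigma\ge C^{-1}e^{2\gamma T}\int e^{2y}d\sigma$. The matrix $\sinh(2TW)$ has nonnegative entries, so

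$$\int e^{2y}d\sigma\ge\int\cosh(2y)\,d\sigma\ge\tfrac12\int e^{2|y|}d\sigma .$$

It remains to show that $\|K\|^2\ge C^{-1}Ne^{2\gamma T+2b}$. There are three cases.

- If $b=0$, this follows from the last display.
- If $b=-\gamma T$, it follows from (4) and the entrywise bound $K_t\ge F_t(0)\mathbf 1$.
- If $b=\tau-\frac12\ln N$, take a nonnegative unit Perron vector. Its inner product with $\mathbf 1$ is at least one, so $\int e^{2y}d\sigma\ge e^{2\tau}=Ne^{2b}$. ∎

### 3.2 The Weight Profile

Let $g(u)=\operatorname{arcosh}|u|$ for $|u|\ge1$, and $g(u)=0$ otherwise.

**Lemma 3.** *For real $y$ and $0<x\le x'$,*

$$\int_0^\infty g\big(y/s(u)\big)\,du=Q(y)-b,\tag{5}$$

$$g\big(s(x')/s(x)\big)\ge\frac{\pi\sqrt{x'^2-x^2}}{2s(x')}.\tag{6}$$

*Proof.* Both sides of (5) vanish when $|y|\le b$. Otherwise, use $g(y/s)=\int_s^{|y|}(z^2-s^2)^{-1/2}dz$ for $s\le|y|$, and set $\kappa(z)=\frac2\pi\sqrt{z^2-b^2}$. By Fubini's theorem, the left side of (5) equals

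$$\int_b^{|y|}\int_0^{\kappa(z)}\frac{2\,du}{\pi\sqrt{\kappa(z)^2-u^2}}\,dz=|y|-b .$$

Inequality (6) follows from $g(u)\ge\tanh g(u)=\sqrt{1-u^{-2}}$ for $u\ge1$. ∎

## 4 The Locality Threshold for Symmetric Networks

### 4.1 A Near-Optimal Local Contract

We first choose the interpolation points.

**Lemma 4.** *Suppose $\Delta\ge3$. Let $k=\lceil(1+\varepsilon)k_*\rceil$ and $z=s((1+\varepsilon/2)k_*)$. There is a monic polynomial $\omega$ of degree $k-1$, with distinct zeros in $(-\tau,\tau)$, such that*

$$e^z\,\frac{|\omega(y)|}{\omega(z)}\le C\tau^2e^{Q(y)-\Delta/5}\qquad\text{for }|y|\le\tau .$$

*Proof.* We have $2\le k\le2\tau$ by (2), and $\tau<z\le3\tau/2$. Put $\bar s=\min\{s,\tau\}$. Let $\nu$ be the integral, over $x\in[0,k]$, of the arcsine probability measure on $[-\bar s(x),\bar s(x)]$. It has mass $k$, no atoms, and support $[-\tau,\tau]$.

The arcsine law on $[-s,s]$ has the classical potential

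$$\int_{-s}^s\frac{\ln|y-\xi|}{\pi\sqrt{s^2-\xi^2}}\,d\xi=\ln(s/2)+g(y/s).$$

Hence $U(y):=\int\ln|y-\xi|\,d\nu(\xi)=U_0+\int_0^kg(y/\bar s(x))\,dx$ for a finite constant $U_0$. By (5),

$$U(y)=U_0+Q(y)-b\qquad\text{for }|y|\le\tau.\tag{7}$$

At $z$, split the integral at $(1+\varepsilon/2)k_*$. The first part is at least $z-b$ by (5). By (6) and (2), the second part is at least

$$\frac{\varepsilon k_*}2\,g(z/\tau)\ge\frac{\varepsilon k_*}{2}\cdot\frac{\pi k_*\sqrt\varepsilon}{3\tau}\ge\frac{2\Delta}{3\pi}.$$

Therefore

$$U(z)\ge U_0+z-b+\Delta/5.\tag{8}$$

Choose $-\tau=\xi_0<\dots<\xi_k=\tau$ so that each interval $I_j=[\xi_{j-1},\xi_j]$ has $\nu$-mass one. Define $\omega(y)=\prod_{j=1}^{k-1}(y-\xi_j)$. Since $z-\xi_j\ge z-\xi$ for $\xi\in I_{j+1}$,

$$\ln\omega(z)\ge U(z)-\ln(z+\tau).\tag{9}$$

Now let $y\in I_i$. Then $|y-\xi_j|\le|y-\xi|$ holds for $\xi\in I_j$ if $j<i$, and for $\xi\in I_{j+1}$ if $j\ge i$. Thus

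$$\ln|\omega(y)|\le U(y)+\int_{I_i}\ln\frac1{|y-\xi|}\,d\nu(\xi).\tag{10}$$

The arcsine law on $[-s,s]$ gives mass at most $\sqrt{\delta/s}$ to any interval of length $2\delta$. Since $\bar s(x)\ge x/2$ on $[0,k]$, such an interval has $\nu$-mass at most $4\sqrt{\tau\delta}$. The integral in (10) is therefore at most

$$\int_0^\infty\min\{1,\,4\sqrt\tau e^{-u/2}\}\,du=\ln(16\tau)+2 .$$

Combining (7)–(10) proves the lemma. ∎

**Theorem 1.** *Under Assumption 1, let $0<\varepsilon\le1$ and $k\ge(1+\varepsilon)k_*$. There is a deterministic $k$-local rule that satisfies, on every symmetric network,*

$$\mathrm{Eff}\ge1-CT^7\exp\big(-\tfrac25\varepsilon^{3/2}L\big).$$

*Proof.* If $\Delta<3$, the zero rule suffices after enlarging $C$. Otherwise we may take $k$, $z$ and $\omega$ as in Lemma 4. Let $P_t$ be the polynomial of degree at most $k-2$ that interpolates $F_t$ at the zeros of $\omega$. The rule is

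$$\zeta_t=\big(P_t(TW)\mathbf 1\big)^+ .$$

The error in interpolating $y\mapsto e^{uy}$ is $\omega(y)$ times the divided difference of this function at $\xi_1,\dots,\xi_{k-1},y$. As a function of $u\ge0$, the divided difference is the convolution of $e^{\xi_1u},\dots,e^{\xi_{k-1}u},e^{yu}$, as one checks by taking Laplace transforms.

Multiply each factor of the convolution by $e^{-zu}$. The first $k-1$ factors then have $L^1$ norms $1/(z-\xi_j)$, and the last is bounded by one for $y\le\tau$. Hence the divided difference lies in $[0,e^{uz}/\omega(z)]$.

Integrate against $e^{u\gamma T}\mu_t(du)$ and use $\gamma T+z>0$. For $|y|\le\tau$ this gives

$$|F_t(y)-P_t(y)|\le(1+T)\,e^{\gamma T+z}\frac{|\omega(y)|}{\omega(z)}\le CT^3e^{\gamma T+Q(y)-\Delta/5}.$$

Since $K\ge0$, taking the positive part does not increase the error. Therefore

$$\|\zeta-K\|^2\le\int\|F(y)-P(y)\|^2d\sigma\le CT^7e^{-2\Delta/5}\,e^{2\gamma T}\int e^{2Q}d\sigma ,$$

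and Lemma 2 completes the proof. ∎

### 4.2 Indistinguishable Networks

The next lemma reduces the lower bound to locating the mass of $K$. For a set of nodes $\mathcal S$, write $K_{\mathcal S}$ for the restriction of $K$ to $\mathcal S$.

**Lemma 5.** *Let $W^{(1)},\dots,W^{(m)}$ be networks, and let $\mathcal F_1,\dots,\mathcal F_m$ be disjoint sets of nodes. Suppose that:*

1. *every node of $\mathcal F_1\cup\dots\cup\mathcal F_m$ has the same $k$-view in all $m$ networks;*
2. *for each $i$, some relabelling of the nodes carries $(W^{(1)},\mathcal F_1)$ to $(W^{(i)},\mathcal F_i)$.*

*Then every $k$-local rule satisfies, on at least one of these networks,*

$$\overline{\mathrm{Eff}}\le\frac2m+2\,\frac{\|K_{\mathcal F_1^c}\|^2}{\|K\|^2},$$

*where $K$ is computed for $W^{(1)}$.*

*Proof.* Fix the seed. The output on each $\mathcal F_j$ is the same in all $m$ networks. Put $p_i(t)=|\zeta_{t,\mathcal F_i}|^2/\sum_j|\zeta_{t,\mathcal F_j}|^2$, so that $\sum_ip_i(t)\le1$. On network $i$, the Cauchy–Schwarz inequality and the second hypothesis give

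$$\frac{(K^{(i)}_t)^{\mathsf T}\zeta_t}{|\zeta_t|}\le|K_{t,\mathcal F_1^c}|+|K_t|\sqrt{p_i(t)} .$$

Square this inequality, integrate in time, and average over $i$ and the seed. ∎

### 4.3 An Extremal Path

Assume $\varepsilon k_*\ge6$, and let $n=\lfloor(1-\varepsilon/3)k_*\rfloor$. Let $J$ be the weighted adjacency matrix of the path $0,1,\dots,n+1$, in which link $\{j-1,j\}$ has weight $w_j$. Set

$$w_j=s(j)/2\qquad(1\le j\le n).$$

The submatrix on $0,\dots,n$ has norm at most $s(n)<\tau$. By continuity we can choose $w_{n+1}\in(0,\tau]$ so that $J$ has norm exactly $\tau$. By Cauchy interlacing, every eigenvalue of $J$ other than $\tau$ is at most $s(n)$.

Let $v$ be the positive unit eigenvector for $\tau$. Put $S(x)=\int_0^xg(\tau/s(u))\,du$, so that $S(k_*)=L$ by (5).

**Lemma 6.** *The following estimates hold.*

(a) *If $\psi$ is a unit eigenvector with eigenvalue $y\ne\tau$, then $e^{\max\{y,b\}}|\psi_j|\le e^{b+S(j+1)}$ for all $j$.*

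(b) *$v_j\le e^{-\Delta/13}$ for $j\le n-\varepsilon k_*/2$.*

(c) *$v_0\ge C^{-1}T^{-3/2}e^{-L+\Delta/13}$.*

*Proof.* Let $\psi$ be any eigenvector with eigenvalue $y>0$. The eigenvalue equation forces $\psi_0\ne0$. We claim that

$$\psi_j/\psi_{j-1}\ge e^{g(y/s(j))}\qquad\text{whenever }1\le j\le n\text{ and }s(j)\le y.\tag{11}$$

For such $j$ we have

$$w_je^{\pm g(y/s(j))}=\tfrac12\Big(y\pm\sqrt{y^2-s(j)^2}\Big).\tag{12}$$

The case $j=1$ of (11) follows from $w_1\psi_1=y\psi_0$. If (11) holds at $j$ and $j+1$ is in the stated range, then (12) and the monotonicity of $s$ give

$$w_{j+1}\frac{\psi_{j+1}}{\psi_j}=y-w_j\frac{\psi_{j-1}}{\psi_j}\ge w_je^{g(y/s(j))}\ge w_{j+1}e^{g(y/s(j+1))}.$$

This proves (11).

(a) The claim is trivial for $y\le b$. For $b<y\le s(n)$, (11) and (5) give

$$|\psi_j|\le\exp\Big(-\sum_{i>j}g\big(y/s(i)\big)\Big)\le\exp\Big(-\int_{j+1}^\infty g\big(y/s(x)\big)dx\Big)\le e^{-(y-b)+S(j+1)} .$$

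(b) Put $\theta_j=g(\tau/s(j))$. By (11), $v_j\le e^{-(n-j)\theta_n}$. By (6), $\theta_n\ge\frac{\pi k_*}{2\tau}\sqrt{\varepsilon/3}$. For $n-j\ge\varepsilon k_*/2$, inequality (2) then gives $(n-j)\theta_n\ge\Delta/(\pi\sqrt3)\ge\Delta/13$.

(c) Let $\phi_j=\exp(-\theta_1-\dots-\theta_j)$, with $\phi_0=1$. By (12),

$$w_j\phi_{j-1}+w_{j+1}\phi_{j+1}\ge\tau\phi_j\qquad(1\le j<n).$$

The Wronskian $\Omega_j=w_j(\phi_{j-1}v_j-\phi_jv_{j-1})$ is therefore nonincreasing for $1\le j\le n$, because

$$\Omega_{j+1}-\Omega_j=v_j\big(\tau\phi_j-w_j\phi_{j-1}-w_{j+1}\phi_{j+1}\big)\le0 .$$

Using (11) and (12) at $j=n$, we obtain

$$\tau v_0=w_1v_1\ge\Omega_1\ge\Omega_n\ge\phi_nv_n\sqrt{\tau^2-s(n)^2}\ge\phi_nv_n .$$

The last step uses $k_*-n\ge2$.

The entries $v_0,\dots,v_n$ increase by (11), and $v_{n+1}=w_{n+1}v_n/\tau\le v_n$. Hence $v_n\ge(n+2)^{-1/2}$. Finally, $\phi_n\ge e^{-S(n)}$, and by (6) and (2),

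$$L-S(n)\ge\frac{\pi}{2\tau}\int_n^{k_*}\sqrt{k_*(k_*-x)}\,dx\ge\frac{4\Delta}{3^{5/2}\pi}\ge\frac\Delta{13}.\qquad∎$$

### 4.4 The Matching Lower Bound

**Theorem 2.** *Under Assumption 1, let $0<\varepsilon\le1$ and $0\le k\le(1-\varepsilon)k_*$. For every $k$-local rule there is a symmetric network, whose graph is a forest, on which*

$$\overline{\mathrm{Eff}}\le CT^9\exp\big(-\tfrac1{13}\varepsilon^{3/2}L\big).\tag{13}$$

*If $\ln N\le\varepsilon^2\tau/400$, the forest can be taken to have maximum degree at most three. For every $N$, it can be taken to have maximum degree at most $d+1$, where $d=\lceil e^{20/\varepsilon}\rceil$, at the cost of a factor $d^2$ in (13).*

*Proof.* We may assume that $\Delta\ge C_0+117\ln T$ for a large constant $C_0$, since (13) is otherwise trivial. In particular $\varepsilon k_*\ge6$, so Lemma 6 applies. Put

$$N_0=\lfloor e^{2L}\rfloor\le N,\qquad m=\lceil e^{\Delta/13}\rceil .$$

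Let $d\ge2$ and $D\ge1$ be integers, to be chosen in Step 3, such that

$$d^D\le N_0/4,\qquad D\le\varepsilon k_*/6.\tag{14}$$

*Step 1: the networks.* Build a tree with levels $0,\dots,n+1$, where level $j$ has $M_j=d^{\max\{D-j,0\}}$ nodes.

- For $1\le j\le D$, each node of level $j$ is linked to its own $d$ nodes of level $j-1$, with weight $w_j/(T\sqrt d)$.
- For $j>D$, the single link between levels $j-1$ and $j$ has weight $w_j/T$.

Call the levels below $D$ the *crown*, and the remaining path the *handle*. Let $e_j$ be the indicator of level $j$, normalized to unit length. The span of the $e_j$ is invariant, and $T$ times the adjacency matrix acts on it as $J$. We identify $v$ with $\sum_jv_je_j$. This is a positive eigenvector, so the tree has norm $\lambda$.

Partition the $N$ nodes into blocks with sizes in $[N_0,2N_0)$. In each block place one crown and $m$ handles, and leave the other nodes isolated. There is room: the crown has at most $N_0/2$ nodes, and $m(n+1)\le N_0/2$ by our assumption on $\Delta$.

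In $W^{(i)}$, attach the crown of every block to the $i$th handle of that block. The unattached handles have norm at most $\lambda$, so $W^{(i)}$ has norm $\lambda$.

Let $\mathcal F_i$ consist of the nodes at levels $k+D$ and above in the $i$th handles. In all $m$ networks, these nodes are more than $k$ hops from every crown. Both hypotheses of Lemma 5 therefore hold.

*Step 2: the location of $K$.* Work in one block of $W^{(1)}$, and put

$$H=e^{\gamma T+\tau},\qquad q=d^{D/2}e^{-L}\le1,\qquad \Xi=\sum_{j<D}d^{-j/2}e^{S(j+1)} .$$

Split $\mathbf 1$ into the indicators of the crown, of all the handles, and of the isolated nodes. The first is $\chi=\sum_{j<D}\sqrt{M_j}\,e_j$. By (3),

$$K=\langle v,\chi\rangle F(\tau)\,v+Z_1+Z_2+Z_3 .$$

Here $Z_1$ comes from the components of $\chi$ along the other $n+1$ eigenvectors of $J$. The term $Z_2$ comes from the indicator of the handles, and $Z_3$ from the isolated nodes. By (4) and Lemma 6(a),

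$$\begin{aligned}
\|Z_1\|&\le\sum_{j<D}\sqrt{M_j(n+1)}\;CT^{3/2}e^{\gamma T+b+S(j+1)}\le CT^2\,\Xi H,\\
\|Z_2\|&\le\sqrt{m(n+1)}\,\|F(\tau)\|\le CT^2\sqrt m\,H,\\
\|Z_3\|&\le\sqrt{2N_0}\,\|F(0)\|\le CT^{3/2}H .
\end{aligned}$$

Let $\Theta=\langle v,\chi\rangle\|F(\tau)\|$ be the norm of the leading term. Projecting $K$ on $v$ and using Lemma 6(c) gives

$$\|K\|\ge\langle v,\mathbf 1\rangle\|F(\tau)\|\ge\Theta\ge d^{D/2}v_0\|F(\tau)\|\ge C^{-1}q\,T^{-3/2}e^{\Delta/13}H .$$

By (14), the levels of the tree outside $\mathcal F_1$ satisfy $j\le k+D-1\le n-\varepsilon k_*/2$. By Lemma 6(b), the leading term has norm at most $\sqrt{n+1}\,e^{-\Delta/13}\Theta$ there. Consequently,

$$\|K_{\mathcal F_1^c}\|\le Cq^{-1}T^{7/2}\big(\Xi+\sqrt m\big)e^{-\Delta/13}\,\|K\| .$$

This holds in each block, and hence in the whole network. Lemma 5 now gives, on some $W^{(i)}$,

$$\overline{\mathrm{Eff}}\le Cq^{-2}T^7\big(1+\Xi^2e^{-\Delta/13}\big)e^{-\Delta/13}.\tag{15}$$

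*Step 3: the choice of crown.* We use the bound $g(\tau/s(x))\le\ln^+(2\tau/x)$.

For (13), take a star: $D=1$ and $d=\lfloor N_0/4\rfloor$. Then $q^{-2}\le8$ and $\Xi=e^{S(1)}\le2e\tau$, so (15) gives the claim.

For the two statements on degrees, let $D$ be the largest integer with $d^D\le N_0/4$. Then $q^{-2}\le8d$ and $D\le2L/\ln d$. We may assume $D\ge1$, since the claimed bound is otherwise trivial. Each term of $\Xi$ is at most $\sqrt d\,e^{\Gamma}$, where

$$\Gamma=\int_0^\infty\big(g(\tau/s(x))-\tfrac12\ln d\big)^+dx .$$

- Suppose $d=2$ and $\ln N\le\varepsilon^2\tau/400$. Then $L\le\varepsilon^2\tau/800$, so (2) gives $\varepsilon k_*/6\ge3L\ge D$. Also $g(\tau/s(x))\le g(800/799)<\frac12\ln2$, so $\Gamma=0$.
- Suppose $d=\lceil e^{20/\varepsilon}\rceil$. Then $D\le\varepsilon L/10\le\varepsilon k_*/6$. If $L\le\tau/2$, then $g(\tau/s(x))\le g(2)$ and $\Gamma=0$. Otherwise $\Gamma\le2\tau/\sqrt d\le4Le^{-10/\varepsilon}\le\Delta/26$.

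In both cases (14) holds and $\Xi\le CT\sqrt d\,e^{\Delta/26}$. The right side of (15) is then at most $Cd^2T^9e^{-\Delta/13}$. ∎

**Corollary 1 (Sharp Threshold).** *Fix $a,r,\lambda$ with $a+\lambda>r$. Let $T\to\infty$ with $\ln N/\ln T\to\infty$, and put $\varepsilon_T=(130\ln T/L)^{2/3}$, which tends to zero. On symmetric networks:*

1. *for $k\ge(1+\varepsilon_T)k_*$, some $k$-local rule has worst-case efficiency $1-O(1/T)$;*
2. *for $k\le(1-\varepsilon_T)k_*$, every $k$-local rule has worst-case calibrated efficiency $O(1/T)$.*

*Proof.* Apply Theorems 1 and 2 with $\Delta=130\ln T$. ∎

*Remark:* When $L$ is proportional to $T$, the threshold is of order $T$, while the transition takes only $O(T^{1/3}\ln^{2/3}T)$ hops.

## 5 Benchmark Scenario: Directed Networks

We now drop symmetry. The threshold increases, and it no longer depends on the discount rate or on $N$, provided that $N/T\to\infty$ and Assumption 1 holds.

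**Theorem 3.** *Let $0<\varepsilon\le1$.*

(i) *For every $k\ge0$, and without Assumption 1, there is a deterministic $k$-local rule with*

$$\mathrm{Eff}\ge1-\big(\tau^{k+1}/(k+1)!\big)^2$$

*on every network. If $k\ge(1+\varepsilon)\tau$, the same rule has $\mathrm{Eff}\ge1-e^{-2\varepsilon^2\tau/5}$.*

(ii) *Under Assumption 1, let $0\le k\le(1-\varepsilon)\tau$ and $\beta=\min\{\lambda/32,(\gamma+\lambda)/4\}$. Every $k$-local rule satisfies*

$$\overline{\mathrm{Eff}}\le CT/N+CT^4e^{-\beta\varepsilon^2T}$$

*on some disjoint union of isolated nodes and directed paths whose links all have weight $\lambda$.*

*Proof.* (i) Put $V=W^{\mathsf T}/\lambda$. By (3),

$$K_t=\sum_{j\ge0}\alpha_j(t)V^j\mathbf 1,\qquad\alpha_j(t)=\frac{\tau^j}{j!}\int u^je^{u\gamma T}\mu_t(du).$$

Let $\zeta_t$ be the sum of the terms with $j\le k$. We have $\alpha_j\le(\tau/j)\alpha_{j-1}$. Hence, for $1\le\ell\le k+1$ and $j>k$,

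$$\alpha_j\le\delta\,\alpha_{j-\ell},\qquad\delta=\prod_{i=k+2-\ell}^{k+1}\frac\tau i .$$

It follows that $0\le K_t-\zeta_t\le\delta V^\ell K_t$ entrywise. Since $V$ has norm one, $\mathrm{Eff}\ge1-\delta^2$.

The choice $\ell=k+1$ gives the first bound. For the second, take $\ell=\lceil\varepsilon\tau/2\rceil$, which gives $\delta\le(1+\varepsilon/2)^{-\varepsilon\tau/2}\le e^{-\varepsilon^2\tau/5}$.

(ii) Put $n=\lfloor\tau\rfloor$ and $h=\lfloor\varepsilon\tau/2\rfloor$. We may assume that $N\ge n+1$ and that $\varepsilon^2T$ is large, so that $h+k<n$. Let

$$m=\big\lfloor\min\{N/(n+1),\,e^{\beta\varepsilon^2T}\}\big\rfloor .$$

Partition the nodes into blocks with sizes in $[m(n+1),2m(n+1))$. Each block contains $m$ handles $0\to\dots\to h+k$ and one tail $h+k+1\to\dots\to n$. Its other nodes are isolated. Arrows give the direction of influence.

In $W^{(i)}$, the $i$th handle of each block continues into the tail. Let $\mathcal F_i$ consist of nodes $0,\dots,h$ of the $i$th handles. The hypotheses of Lemma 5 hold.

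A node with $p$ downstream nodes has optimal sensitivity

$$\sum_{j\le p}\alpha_j(t)=\int e^{u(\gamma T+\tau)}\,\mathbb P\big(\mathrm{Poisson}(u\tau)\le p\big)\,\mu_t(du).$$

The first node of a completed path has $p=n$. For large $\tau$, the probability is then at least $1/3$ for all $u\le1$. As in (4), the sensitivity of this node has norm at least $C^{-1}e^{\gamma T+\tau}$.

In $W^{(1)}$, every node outside $\mathcal F_1$ has $p\le(1-\varepsilon/2)\tau$. For $u\ge1-\varepsilon/4$, the Poisson Chernoff bound makes the probability at most $e^{-\varepsilon^2\tau/32}$. For smaller $u$, the exponential is at most $e^{(1-\varepsilon/4)(\gamma T+\tau)}$. The sensitivity of such a node therefore has norm at most $CT^{3/2}e^{\gamma T+\tau-\beta\varepsilon^2T}$.

Summing over each block gives $\|K_{\mathcal F_1^c}\|^2\le CmT^4e^{-2\beta\varepsilon^2T}\|K\|^2$. Lemma 5 completes the proof. ∎

*Remark:* If $a+\lambda<r$, the required radius does not grow with $T$. In that case $\alpha_j(t)\le C(\lambda/|\gamma|)^j$ and $K_t\ge\min\{1,1/|\gamma|\}\mathbf 1$. The rule in (i) then has efficiency at least $1-C(\lambda/(r-a))^{2k}$ for all $N$ and $T$.

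## 6 Case Studies

### 6.1 Short Horizon

The four-node examples of [1] have $T=1$ and link weights $0.2$, so $\tau\le0.6$. For $k=1$, the rule of Theorem 3(i) is an affine function of the weighted out-degree. Its efficiency is at least $1-\tau^4/4>0.967$. The same guarantee holds for networks of any size with $\lambda T\le0.6$, which justifies the proposal of [1] in this range.

### 6.2 Long Horizon

Suppose $a\ge r$, as in the network examples of [1]. The limiting thresholds, as fractions of $\lambda T$, are as follows.

| $\ln N/(\lambda T)$ | $0.02$ | $0.2$ | $1$ | $\ge2$ |
|---|---|---|---|---|
| Symmetric networks | $0.090$ | $0.277$ | $0.551$ | $2/\pi\approx0.637$ |
| Directed networks | $1$ | $1$ | $1$ | $1$ |

When $\ln T\ll\ln N\ll T$, the symmetric threshold is $(1+o(1))\frac2\pi\sqrt{\lambda T\ln N}$, and forests of degree three already require this radius.

The proofs in Section 4 also apply with $F(y)=e^y$, $\gamma=0$ and no integration in time. Thus $k_*$ is also the threshold for approximating $e^{TW}\mathbf 1$ in relative Euclidean error.

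An argument based on uniform approximation needs an error of order $e^{\tau-L}$ on all of $[-\tau,\tau]$. By [12, Theorem 1.2], this requires degree $(1+o(1))\sqrt{\tau\ln N}$ when $\ln T\ll\ln N\ll T$. When $L=\tau$, it requires degree $(x+o(1))\tau$, where $x\approx1.509$ solves $x\operatorname{arsinh}x=\sqrt{1+x^2}$. The true thresholds are smaller by factors of $\pi/2$ and about $2.37$, respectively.

## 7 Conclusion

We have determined the worst-case radius of model information needed to design the LQ contract of [1], for identical nodes, long horizons, superpolynomially large networks, and risk that outgrows discounting. The radius is asymptotically $k_*$ for symmetric couplings and $\lambda T$ for directed ones. Below it, nonlinear processing, randomization and central rescaling cannot secure a constant share of the surplus.

Three questions remain open. Our bounds do not locate the symmetric threshold sharply when $N$ is polynomial in $T$. The symmetric hard instances use unequal link weights, so networks with equal weights may have a smaller constant. Finally, we have not considered rules that revise the allocation across nodes by learning the network from observed risk paths.
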